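# Bounding MADDNESS by Counting Its Bytes

Claude

*Autonomous unpublished manuscript*

## Abstract

MADDNESS approximates matrix products with learned hash functions and table lookups. Its generalization guarantee was originally derived from six lemmas, a risk bound based on Rademacher complexity, and a noise model for integer averaging. We give a short proof whose only outside ingredient is Hoeffding's inequality. Apart from two scalars, the trained predictor is a bit string, so it suffices to bound its output and count. We also show that the published statement is false when the ridge parameter $\lambda$ is very large. With $C$ codebooks and $n$ training rows, we recover the published inequality, with identical constants, for all $\lambda\le C^2\max\{1,n/100\}$. This range always contains the value $\lambda=1$ used by the algorithm, and for large $n$ it is optimal up to a constant factor.

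## 1 Introduction

Learned approximations can make matrix multiplication much cheaper. Because they are fitted to one matrix and applied to another, one needs to know that their training error predicts their error on new rows.

We study this question for MADDNESS (Blalock & Guttag, 2021), whose main theorem bounds the difference between the two errors. The original proof regards the algorithm as a real-valued linear model, disturbed by table quantization and approximate summation. It applies a risk bound for linear classes, accounts for the two disturbances, and takes a union bound over hash functions.

We instead put the lookup tables into the union bound as well. They consist of only sixteen bytes per codebook. Once these bytes and the hash functions are fixed, the approximate sum is a fixed function of the input, rounding errors included. No infinite linear class remains to be analyzed.

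This paper provides:

- An elementary proof of the guarantee, with no Rademacher complexity, no singular value decomposition, and no distributional assumption on rounding errors.
- A correction that makes the guarantee valid for every $\lambda>0$, and a two-point example showing that a correction is unavoidable.

### 1.1 Problem Formulation

Let the rows $a_1,\dots,a_n$ of $\tilde A\in\mathbb R^{n\times D}$ be independent draws from a distribution $\mathcal D$. Assume that the largest singular value of $\tilde A$ is at most $\sigma_A$ almost surely. (A bound on the observed matrix alone cannot suffice; see Appendix B.) Fix $b\in\mathbb R^D$ and $0<\delta<1$.

Training with $C$ codebooks and ridge parameter $\lambda>0$ produces an estimate $\hat y(a)$ of $a^\top b$, whose loss is $\mathcal L(a)\triangleq|a^\top b-\hat y(a)|$. For a function $\ell$ on $\mathbb R^D$, write

$$
\operatorname{gap}(\ell)\triangleq \mathbb E_{a\sim\mathcal D}[\ell(a)]-\frac1n\sum_{i=1}^n\ell(a_i).
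$$

With $\log$ the natural logarithm, set

$$
\nu\triangleq C\big(4\lceil\log_2D\rceil+256\big)\log2-\log\delta,
\qquad
\varepsilon\triangleq\frac1{256}+\frac{8+\sqrt\nu}{\sqrt{2n}}.
$$

Theorem 4.1 of Blalock & Guttag (2021) asserts that, with probability at least $1-\delta$,

$$
\operatorname{gap}(\mathcal L)\le\frac{C\sigma_A\|b\|_2}{2\sqrt\lambda}\,\varepsilon. \tag{1}
$$

## 2 Related Work

### 2.1 Analyses of MADDNESS

The closest work is Appendix F of Blalock & Guttag (2021), which relies on a risk bound of Kakade et al. (2009). Two of our ingredients come from that appendix. One is the idea of counting hash trees by their storage. The other is the norm bound on the ridge solution, which is obtained there from a singular value decomposition and here by completing a square. We derive both from scratch.

Later work adapts the method to neural networks (McCarter & Dronen, 2022) and to hardware (Schönleber et al., 2023). We know of no other proof of the guarantee and no earlier correction to it.

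### 2.2 Generalization from Short Descriptions

Counting descriptions is the classical Occam argument (Blumer et al., 1987), and discretizing real parameters to make it apply is a textbook device (Shalev-Shwartz & Ben-David, 2014). Arora et al. (2018) and Zhou et al. (2019) use related arguments for compressed networks. Metakalard et al. (2026) combine bit counts, clipping, and Hoeffding's inequality for general quantized models. What we add is the observation that this standard argument reaches the exact constants in (1).

## 3 Background - MADDNESS

We describe the algorithm for a single vector $b$. The way the trees are learned plays no role in our proof.

**Encoding Function.** Each of $C$ binary trees of depth four sends $a$ to a leaf $g_c(a)\in\{1,\dots,16\}$. A tree is stored as four split indices, fifteen one-byte thresholds, four 32-bit offsets, and four power-of-two scales of nine bits each. It therefore occupies

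$$
4\lceil\log_2D\rceil+120+128+36=4\lceil\log_2D\rceil+284\ \text{ bits}. \tag{2}
$$

The original analysis uses the same format but argues that 25 bits per offset are enough. We do not need that saving.

**Prototype Learning.** Let row $i$ of $G\in\{0,1\}^{n\times16C}$ concatenate the one-hot encodings of $g_1(a_i),\dots,g_C(a_i)$. The prototypes are $P=(G^\top G+\lambda I)^{-1}G^\top\tilde A$. The unquantized tables are the entries $w_{ck}$ of $w=Pb$, so

$$
(G^\top G+\lambda I)\,w=G^\top\tilde Ab. \tag{3}
$$

We write $m_c\triangleq\max_k|w_{ck}|$ and $S\triangleq\sum_c m_c$.

**Table Construction.** Let $o_c=\min_kw_{ck}$ and $\Delta=\max_{c,k}(w_{ck}-o_c)$. The scale $\alpha$ is the least power of two with $255\alpha\ge\Delta$. The byte $T_{ck}\in\{0,\dots,255\}$ is $(w_{ck}-o_c)/\alpha$, rounded in either direction. If $\Delta=0$, take $\alpha=0$ and $T=0$. Since $255\alpha\le2\Delta$ and $\Delta\le2\max_cm_c$,

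$$
0\le255\alpha\le4\max_cm_c,\qquad|\alpha T_{ck}+o_c|\le m_c+\alpha. \tag{4}
$$

These are the only properties of the quantizer that we use. They also hold for the variant with $\alpha=\Delta/256$ in the original proof, and for any smaller scale if entries saturate at 255.

**Aggregation.** The $C$ bytes $T_{c,g_c(a)}$ are divided into blocks of size $U=2^p$. Each block is reduced to one byte by $p$ rounds of the pairwise operation $(x,x')\mapsto\lfloor(x+x'+1)/2\rfloor$. Let $F(a)\in[0,255C]$ be $U$ times the sum of the resulting bytes. The output is

$$
\hat y(a)=\alpha F(a)+\beta,\qquad\beta=\sum_co_c-\frac{\alpha Cp}{4}, \tag{5}
$$

where the last term corrects the bias from rounding up. MADDNESS sets $U=16$. We allow any $0\le p\le8$, with $p=0$ giving exact summation.

## 4 Our Analysis

### 4.1 Paying for the Tables

Counting the tables adds 128 bits per codebook to the union bound, and (1) already has room for them. Its prefactor is $C$ times a bound on $\|w\|_2$, whereas a sum of one entry from each table is at most $\sqrt C\|w\|_2$. For $C\ge4$, this difference pays for the extra bits. For $C\le3$, the additive constant 8 pays for them. The remaining term, $1/256$, lets us round the two real scalars in (5) to a grid.

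### 4.2 Theoretical Guarantees

**Theorem 4.1 (Generalization of MADDNESS).** *In the setting of Section 1.1, let $\lambda>0$ be arbitrary and put*

$$
\bar\lambda\triangleq\min\big\{\lambda,\ C^2\max\{1,n/100\}\big\}.
$$

*Then, with probability at least $1-\delta$,*

$$
\operatorname{gap}(\mathcal L)\le\frac{C\sigma_A\|b\|_2}{2\sqrt{\bar\lambda}}\left(\frac1{256}+\frac{8+\sqrt\nu}{\sqrt{2n}}\right).
$$

*In particular, (1) holds exactly as published whenever $\lambda\le C^2\max\{1,n/100\}$. For $\lambda=1$, it holds for all $n$, $C$, $D$, and $\delta$.*

Appendix A contains the complete proof.

No proof can dispense with a cap on $\lambda$. As $\lambda\to\infty$, the right side of (1) vanishes, but the loss tends to $|a^\top b|$, whose sample mean still fluctuates. The original argument misses this because the linear risk bound, as quoted there, has no term for the size of the target $a^\top b$. Appendix B proves the following.

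**Proposition 4.2 (Necessity of the Cap).** *Fix $C$ and $D$. Let $\mathcal D$ be uniform on $\{0,e_1\}$, let $b=e_1$, and let $\sigma_A=\sqrt n$. Then (1) is violated with probability greater than $\delta$ in each of these cases:*

1. *$n$ is odd, $\delta<1/2$, and $\lambda$ is sufficiently large.*
2. *$n$ is sufficiently large, $\delta=e^{-n}$, and $\lambda\ge C^2n$.*

## 5 Discussion and Conclusion

The MADDNESS guarantee follows from one completed square, one bit count, and Hoeffding's inequality. The argument applies to the quantized, averaged output itself.

For large $n$, we have shown that (1) is valid for $\lambda\le C^2n/100$ and invalid in general for $\lambda\ge C^2n$. Between these values our bound is within a factor of ten of (1), and we have not located the exact threshold. Like the original result, ours concerns a vector $b$ fixed in advance, and it does not assert that the training error is small.

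## A Proof of the Generalization Guarantee

We bound the output, count the possible predictors, and apply Hoeffding's inequality (Hoeffding, 1963). The form we need says that, for a fixed measurable $\ell:\mathbb R^D\to[0,B]$ and any $\mu>0$,

$$
\Pr\Big[\operatorname{gap}(\ell)>B\sqrt{\mu/(2n)}\Big]\le e^{-\mu}. \tag{6}
$$

Put $s\triangleq\sigma_A\|b\|_2$, so that $\|\tilde Ab\|_2\le s$ almost surely. If $s=0$, then $a^\top b$ and $\hat y$ both vanish almost surely and there is nothing to prove, so assume $s>0$. In both lemmas, $\Gamma$ is any constant with $\Gamma\ge Cs/(2\sqrt\lambda)$.

**Lemma A.1 (Size of the Output).** *Almost surely, $S\le\Gamma/\sqrt C$, $\ 255C\alpha\le4\Gamma$, and $|\hat y(a)|\le S+\Gamma/20$ for all $a$.*

*Proof.* Let $y=\tilde Ab$. Taking the inner product of (3) with $w$ gives

$$
\lambda\|w\|_2^2=(Gw)^\top(y-Gw)=\tfrac14\|y\|_2^2-\big\|Gw-\tfrac12y\big\|_2^2\le\tfrac14s^2 .
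$$

Thus $\|w\|_2\le\Gamma/C$. Cauchy–Schwarz gives $S\le\sqrt C\|w\|_2\le\Gamma/\sqrt C$, and (4) gives $255C\alpha\le4\Gamma$.

Each pairwise operation exceeds the exact mean of its inputs by $0$ or $\frac12$. After $p$ rounds, each block's result exceeds its exact mean by an amount in $[0,p/2]$. Hence $F(a)-\sum_cT_{c,g_c(a)}\in[0,Cp/2]$. By (5), (4), and $p\le8$,

$$
|\hat y(a)|\le\sum_c\big|\alpha T_{c,g_c(a)}+o_c\big|+\frac{\alpha Cp}4\le S+3C\alpha\le S+\frac\Gamma{20}.\qquad\square
$$

**Lemma A.2 (Number of Predictors).** *There is a set $\mathcal H$ of at most $2^{C(4\lceil\log_2D\rceil+438)}$ functions, not depending on the sample, such that almost surely some $h\in\mathcal H$ satisfies $\sup_a|\hat y(a)-h(a)|\le\Gamma/512$.*

*Proof.* Write $\hat y=u\cdot\frac{F}{255C}+\beta$ with $u=255C\alpha$. Lemma A.1 gives $0\le u\le4\Gamma$ and $|\beta|\le|\hat y(a)|+u\le6\Gamma$. Round $u$ and $\beta$ to the nearest multiples of $\Gamma/512$. Each moves by at most $\Gamma/1024$, so the output moves by at most $\Gamma/512$.

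Let $\mathcal H$ consist of all functions of this rounded form, over all trees and all byte tables. The interval $[-6\Gamma,6\Gamma]$ contains $6145<2^{13}$ grid points, so the two scalars take 26 bits. By (2), a tree and its sixteen table bytes take $4\lceil\log_2D\rceil+412$ bits. The total is at most $C(4\lceil\log_2D\rceil+438)$ bits. $\square$

**Proof of Theorem 4.1.** Take $\Gamma=Cs/(2\sqrt{\bar\lambda})$. We must show that $\operatorname{gap}(\mathcal L)\le\Gamma\varepsilon$ with probability at least $1-\delta$. Note that $\nu>256C\log2>177C$.

First, $|a^\top b|\le s/\sqrt n$ for $\mathcal D$-almost every $a$. Otherwise all $n$ rows would exceed this bound with positive probability, contradicting $\|\tilde Ab\|_2\le s$. By Lemma A.1, for almost every $a$,

$$
\mathcal L(a)\le\frac s{\sqrt n}+S+\frac\Gamma{20}. \tag{7}
$$

If $n<100$, this finishes the proof. Here $\bar\lambda\le C^2$, so $s\le2\Gamma$, and (7) is at most $2\Gamma/\sqrt n+1.05\,\Gamma\le12.5\,\Gamma/\sqrt n$. On the other hand, $\varepsilon>21/\sqrt{2n}>14/\sqrt n$.

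Now let $n\ge100$. Then $\bar\lambda\le C^2n/100$, so $s/\sqrt n\le\Gamma/5$. For $C\ge2$ we use $S\le\Gamma/\sqrt C$. For $C=1$ the matrix $G^\top G$ is diagonal, and (3) shows that each table entry is the sum of the values $a_i^\top b$ in its leaf, divided by their number plus $\lambda$. In that case $S\le s/\sqrt n\le\Gamma/5$. Therefore (7) gives

$$
\mathcal L(a)\le\frac\Gamma4+S\le B\triangleq\begin{cases}\Gamma,&C\le3,\\[2pt] \frac34\Gamma,&C\ge4.\end{cases}
$$

For $h\in\mathcal H$, define $\ell_h(a)\triangleq\min\{B,|a^\top b-h(a)|\}$, and put $\mu\triangleq\nu+127C$. Since $(438-256)\log2<127$, we have $|\mathcal H|e^{-\mu}\le\delta$. By (6) and a union bound, with probability at least $1-\delta$ every $h\in\mathcal H$ satisfies $\operatorname{gap}(\ell_h)\le B\sqrt{\mu/(2n)}$.

Choose $h$ as in Lemma A.2. Because $\mathcal L\le B$, we have $|\mathcal L-\ell_h|\le\Gamma/512$, both $\mathcal D$-almost everywhere and at the training rows. Hence

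$$
\operatorname{gap}(\mathcal L)\le\frac\Gamma{256}+\frac{B\sqrt\mu}{\sqrt{2n}}.
$$

It remains to check that $B\sqrt\mu\le\Gamma(8+\sqrt\nu)$.

- If $C\ge4$, then $\mu\le\frac{304}{177}\nu\le\frac{16}9\nu$, so $B\sqrt\mu\le\Gamma\sqrt\nu$.
- If $C\le3$, then $(8+\sqrt\nu)^2\ge\nu+64+212\sqrt C\ge\nu+127C=\mu$. $\square$

## B Counterexamples

Nothing in this appendix is needed for Theorem 4.1.

**Proof of Proposition 4.2.** Every row has norm at most one, so $\sigma_A=\sqrt n$ is a valid bound. Put $\Gamma=C\sqrt n/(2\sqrt\lambda)$. The right side of (1) is then $\Gamma\varepsilon$.

*Case 1.* Let $q$ be the fraction of training rows equal to $e_1$. Lemma A.1 gives $|\hat y|\le1.05\,\Gamma$, so

$$
\operatorname{gap}(\mathcal L)\ge\tfrac12-q-2.1\,\Gamma .
$$

Since $n$ is odd, $q\le\frac12-\frac1{2n}$ with probability $\frac12>\delta$. On this event, (1) fails as soon as $\lambda$ is large enough that $\Gamma(\varepsilon+2.1)<\frac1{2n}$.

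*Case 2.* With probability $2^{-n}>\delta$, all training rows are zero. Then $w=0$, so (4) and (5) give $\hat y\equiv0$, and $\operatorname{gap}(\mathcal L)=\frac12$. The condition $\lambda\ge C^2n$ gives $\Gamma\le\frac12$. With $\delta=e^{-n}$, we have $\varepsilon\to\frac1{256}+\frac1{\sqrt2}<1$ as $n\to\infty$. Thus $\Gamma\varepsilon<\frac12$ for all large $n$. $\square$

**The role of $\sigma_A$.** Let $b=e_1$, and let $a$ equal $Ke_1$ with probability $1/(2n)$ and $0$ otherwise. With probability at least $\frac12$, the training matrix is zero and $\operatorname{gap}(\mathcal L)=K/(2n)$. Since $K>0$ is arbitrary, (1) fails for every $\lambda$ if $\sigma_A$ is only required to bound the observed matrix. This is why Section 1.1 takes the hypothesis on $\sigma_A$ to hold almost surely.
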